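# Sparse Legendre recovery from nearly linearly many uniform samples using adaptive envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $s$-sparse Legendre expansions in $d$ variables, of degree less than $n$ in each, from $m$ points drawn from the uniform measure. Known uniform guarantees require $m\gtrsim s^2\times$ *log factors*. We prove that, for every fixed $d$,
$$m\gtrsim s\log^2(2s)\log n$$
points allow a polynomial-time decoder to recover all such expansions to arbitrary precision. On interior subcubes, the decoder also satisfies the usual compressed sensing error estimate, with a constant independent of $s$ and $n$. In contrast, we show that $\ell_1$ minimization does need order $s^2$ points. The decoder converts the expansion into a low-rank Hankel operator and learns a log-convex envelope for it from the data. The main step of the proof shows that a log-determinant potential for this pair has no spurious stationary points.

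## 1. Introduction

Let $\mathcal U=[-1,1]^d$, and let $L_j$ be the tensor Legendre polynomials, orthonormal for the uniform probability measure on $\mathcal U$. Consider a real expansion
$$f=\sum_{j\in\mathcal J}c_jL_j,\qquad \mathcal J\subset\{0,\dots,n-1\}^d,\quad N=\#\mathcal J,\quad n\ge2 .$$
We wish to recover $\mathbf c=(c_j)$, which is sparse or nearly so, from values of $f$ at random points $y_1,\dots,y_m$. The standard decoder is
$$\operatorname*{arg\,min}_{\mathbf z}\|\mathbf z\|_1\quad\text{subject to}\quad \sum_j z_jL_j(y_i)=f(y_i),\quad 1\le i\le m. \tag{1.1}$$

With points from the Chebyshev measure, nearly linearly many samples suffice [16]. Often, however, one is given Monte Carlo data from the uniform measure. Such data are adequate for certain holomorphic functions of many variables [1], but sparse expansions with arbitrary supports are harder. Using the envelope bound of the Legendre system, Tran and Webster [17] proved that (1.1) recovers all $s$-sparse vectors from uniform samples when
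$$m\gtrsim s^2\log^2(s)\log^2(N)\log^{4d-4}(m). \tag{1.2}$$
This leaves open whether efficient recovery from uniform samples must cost a second factor of $s$.

We show that it need not. For each fixed $d$, we construct a polynomial-time decoder that succeeds when
$$m\gtrsim s\log^2(2s)\log n. \tag{1.3}$$
Note that $n\le N$ can be taken for lower sets $\mathcal J$. Our results are the following.

1. One draw of the points recovers every $s$-sparse expansion. Nothing is assumed about supports or signs, and $m$ does not depend on the requested precision.
2. For noisy data and compressible coefficients, the $L^2$ error on a fixed interior subcube is at most a constant times the noise level plus $\sigma_s(\mathbf c)_1/\sqrt s$. Here $\sigma_s(\mathbf c)_1$ is the best $s$-term error in $\ell_1$.
3. The decoder (1.1) fails below order $s^2$ samples. In that range, every decoder amplifies noise in the coefficients by a factor exponential in $s^2/m$, so the restriction to the interior in item 2 is necessary.

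Earlier fast algorithms for sparse polynomial transforms choose their own query points [12]. For exponential sums, recovery through low-rank Hankel matrices has been proved under incoherence conditions [8], or from Gaussian measurements [7]. Neither applies here, because we observe point values and the frequencies may form long clusters. The recent algorithm of [6] handles clusters in one variable, with a number of samples that grows with the accuracy.

Our approach first turns $f$, on a small box, into a sum of at most $2^ds$ exponentials. The associated Hankel operator has low rank, but its singular functions may concentrate where there are too few samples. We therefore divide by an envelope $e^Q$, with $Q$ convex, and optimize $Q$ together with the approximation.

Several tools come from elsewhere. Log-determinants as a surrogate for rank go back to [11]. Reweighting or dropping rows to reduce coherence appears in [9, 13]. Our local description of the trace norm is a weighted form of the Besov characterizations of Peller and Rochberg; see [3] for convex domains. The ellipsoids we use for it are weighted analogues of those of the entropic barrier [5].

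Section 2 contains the reduction to exponential sums. Section 3 presents the decoder and proves the main theorem. Section 4 proves the lower bounds, and Section 5 concludes. Throughout, $0<\kappa<1$ is fixed. The letter $C$ denotes constants depending only on $d$ and $\kappa$, and subscripts indicate further dependence.

## 2. Reduction to exponential sums via transmutation

Fix angles $\varphi_k^0\in(0,\pi)$ with $|\cos\varphi^0_k|\le\kappa$, and a small $\rho>0$. We parametrize a box in $\mathcal U$ by
$$y_k=\cos(\varphi_k^0+\rho t_k),\qquad t\in D:=[-1,1]^d .$$
The samples that fall in this box have local coordinates $t^{(i)}$. Put $W(y)=\prod_k(1-y_k^2)^{1/4}$.

Let $\mathcal G$ be the Banach algebra of functions $\sum_{\xi\in\mathbb Z^d}a_\xi e^{i\xi\cdot t}$ on $D$, normed by the infimum of $|a|_{\mathcal G}=\sum|a_\xi|e^{\sqrt{|\xi|}}$ over all representations. Fourier transforms are normalized by $v=\int\hat v(\xi)e^{i\xi\cdot t}d\xi$, so $\|\hat v\|_1$ is submultiplicative and affine invariant.

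All cutoffs $\phi$ are of Gevrey order $3/2$, so that $|\hat\phi(\xi)|\le C\exp(-|\xi|^{2/3}/C)$. Multiplying by a cutoff gives $\|e^{i\xi\cdot t}\|_{\mathcal G}\le Ce^{\sqrt{|\xi|}}$ for all $\xi\in\mathbb R^d$. Hence the substitutions $t_k\mapsto\vartheta t_k$, $|\vartheta|\le1$, are uniformly bounded on $\mathcal G$.

**Lemma 2.1.** *Let $\omega_j=\rho(j+\frac12)$. There are real functions*
$$F_j(t)=\prod_k\operatorname{Re}\big(A_{k,j_k}e^{i\omega_{j_k}t_k}\big),\qquad C^{-1}\le|A_{k,j_k}|\le C,$$
*and a real operator $\mathcal T=\prod_k(I+\mathcal K_k)$, independent of $j$, such that $\mathcal TF_j=WL_j$. Moreover,*
$$\mathcal K_kh(t)=\int_{-1}^1a_{k,\vartheta}(t_k)\,h(t_1,\dots,\vartheta t_k,\dots,t_d)\,d\vartheta,\qquad\|a_{k,\vartheta}\|_{\mathcal G}\le C\rho^2, \tag{2.1}$$
*and $\|\mathcal T-I\|\le C\rho^2$ on $\mathcal G$, on $C(D)$ and on $L^2(D/4)$.*

*Proof.* This is the classical transmutation [15, Chapter 1], and it suffices to treat one variable. The function $u_j=\sqrt{\sin\varphi}\,L_j(\cos\varphi)$, with $\varphi=\varphi^0+\rho t$, satisfies
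$$\partial_t^2u_j-qu_j=-\omega_j^2u_j,\qquad q=-\rho^2/(4\sin^2\varphi).$$
For small $\rho$, $q$ is holomorphic and bounded by $C\rho^2$ on $|t|<8$. Successive approximation solves
$$G(a,b)=\tfrac12\int_0^aq+\int_0^a\!\!\int_0^bq(a'+b')G(a',b')\,db'da'$$
on $|a|,|b|<4$, with $G$ holomorphic and $|G|\le C\rho^2$. Set
$$\mathcal Th(t)=h(t)+\int_{-t}^tG\big(\tfrac{t+x}2,\tfrac{t-x}2\big)h(x)\,dx .$$
Two integrations by parts give $(\partial_t^2-q)\mathcal Th=\mathcal Th''$, and $\mathcal T$ preserves $h(0)$ and $h'(0)$. Thus $u_j=\mathcal TF_j$, where $F_j$ is the sinusoid with the same initial data.

The squared amplitude of $F_j$ is $u_j^2+(\partial_\varphi u_j)^2/(j+\frac12)^2$, evaluated at $\varphi^0$. By the differential equation, the logarithmic derivative of this quantity is bounded by $C$. At $\pi/2$ it lies between $C^{-1}$ and $C$, by the explicit values of $L_j(0)$ and $L_j'(0)$. Finally, the substitution $x=\vartheta t$ gives (2.1), and the norm bounds follow from (2.1) and the bound on $G$. ∎

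We write $F=\sum c_jF_j$, so that $\mathcal TF=Wf$. Randomness enters the recovery proof only through the next lemma.

**Lemma 2.2.** *Let $S,n_1\ge2$ and $m\ge CS(\log^2S\log n_1+\log(2/\gamma))$. With probability at least $1-\gamma$, every $v=\sum a_\xi e^{i\xi\cdot t}$ with $|a|_{\mathcal G}\le e^{\sqrt{n_1}}$ satisfies*
$$\|v\|_{L^2(D)}\le C_\rho\Big(1+\max_i|v(t^{(i)})|+S^{-1/2}\|a\|_1\Big). \tag{2.2}$$

*Proof.* We use [4, Theorem 1.1] with a small fixed distortion. It implies the following for independent copies $X_i$ of a vector $X\in\mathbb C^M$ with entries bounded by one. If $m\ge CS(\log^2S\log(eM)+\log(2/\gamma))$, then with probability at least $1-\gamma$,
$$\frac1m\sum_i|\langle a,X_i\rangle|^2\ge\frac12\quad\text{whenever }\ \mathbb E|\langle a,X\rangle|^2=1,\ \ \|a\|_1\le\sqrt S .$$
Take $X=(e^{i\xi\cdot t})_{|\xi|\le n_1}$ when the sample lies in the box, and $X=0$ otherwise. The density of $t$ on $D$ is at least $1/C_\rho$. By homogeneity, (2.2) follows for polynomials with these frequencies. Discarding the other frequencies changes $v$ by at most one. ∎

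When $v$ is supported in $D$, we apply the lemma to its own Fourier series, for which $\|a\|_1\le C\|\hat v\|_1$.

## 3. Uniform recovery for multivariate Legendre systems

### 3.1. Main results

In statements about running time, $d$ and $\kappa$ are fixed and real inputs are available to any requested precision.

**Theorem 3.1.** *Let $1\le s\le N$ and $0<\gamma<1$. Let $y_1,\dots,y_m$ be independent and uniform on $\mathcal U$, with*
$$m\ge Cs\big(\log^2(2s)\log n+\log(2/\gamma)\big). \tag{3.1}$$
*There is a decoder for which the following holds with probability at least $1-\gamma$. For all $\mathbf c$, all data $f_1,\dots,f_m$ and all $B\ge\varepsilon>0$ such that*
$$\max_i|f_i-f(y_i)|+\frac{\sigma_s(\mathbf c)_1}{\sqrt s}\le\varepsilon,\qquad\|\mathbf c\|_1\le B,$$
*the decoder, given the points, the data and $s,\varepsilon,B$, returns $f^\#=\sum_{j\in\mathcal J}c_j^\#L_j$ with*
$$\|f-f^\#\|_{L^2([-\kappa,\kappa]^d)}\le C\varepsilon,\qquad\|\mathbf c-\mathbf c^\#\|_1\le n^{Cs}\varepsilon. \tag{3.2}$$
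*Its running time is polynomial in $n$, $m$ and $\log(2B/\varepsilon)$.*

For $s$-sparse $\mathbf c$ and exact data, every $\varepsilon>0$ is admissible. The same samples therefore determine $\mathbf c$ exactly, and the decoder computes it in time polynomial in the number of digits requested.

The theorem will follow from a result on one box.

**Proposition 3.2.** *There is $\rho=\rho(d,\kappa)$ with the following property. Let $K\ge n+s$ be an integer, and let (3.1) hold with $\log K$ in place of $\log n$. With probability at least $1-\gamma$, whenever*
$$\max_i|f_i-f(y_i)|\le\sqrt s,\qquad\sigma_s(\mathbf c)_1\le s,\qquad\|\mathbf c\|_1\le e^K, \tag{3.3}$$
*the algorithm of Section 3.2 returns, in time polynomial in $K$ and $m$, a trigonometric polynomial $g$ with $\|g-F\|_{L^2(D/4)}\le C\sqrt s$.*

### 3.2. The decoder on one box

Let $\mathcal Q$ be the set of convex functions $Q:\operatorname{int}D\to[0,\infty)$ that are even in each variable. For $Q\in\mathcal Q$, let $H_Q(h)$ be the operator on $L^2(D)$ with kernel
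$$e^{-Q(x)/2}\,h\Big(\frac{x+x'}2\Big)\,e^{-Q(x')/2}.$$
We write $\|\cdot\|_*$ for the trace norm. If $\ell$ is real affine and $\xi\in\mathbb R^d$, then
$$H_Q(e^{\ell+i\xi\cdot})\ \text{ has rank one and trace norm }\int_De^{\ell-Q}. \tag{3.4}$$
Under (3.3), $H_Q(F)$ is therefore the sum of an operator of rank at most $2^ds$ and one of trace norm at most $Cs$.

Put $\mathcal L(T)=\log\det(I+|T|)$. The algorithm is a local search for the potential
$$\Phi(g,Q)=\mathcal L(H_Q(g))+r\int_DQ\ \ge0 .$$

The parameters are chosen in this order:

- a small $\eta=\eta(d,\kappa)$;
- $\delta\le\min(\eta^2,\zeta)$ with $1/\delta\in\mathbb N$, where $\zeta$ comes from Lemma 3.4;
- $\rho$, so small that the quantities $C\rho^2$ in Lemmas 2.1 and 3.5 are at most $\eta$;
- $r=C_\eta s$, $S=C_\eta r$ and $R=C_\eta K$, with sufficiently large integer constants;
- $\tau=R^{-d}$ and $\Gamma=\exp(CR^{3d})$.

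Choose an integer $C_0$ such that (3.3) implies $\|F\|_{\mathcal G}<\frac12e^{C_0K}$. Let $\nu_*=\lceil CrK/\tau\rceil$. Take $n_0$, polynomial in $K$, with $e^{C_0K}\Gamma^{\nu_*}e^{-\sqrt{n_0}}\le1/(4\nu_*)$.

Let $\mathcal F_\nu$ be the convex set of real trigonometric polynomials $g=\sum_{|\xi|\le n_0}a_\xi e^{i\xi\cdot t}$ such that
$$|a|_{\mathcal G}\le e^{C_0K}\Gamma^\nu,\qquad|\mathcal Tg(t^{(i)})-W(y_i)f_i|\le\sqrt s+\frac{\nu+1}{\nu_*}$$
at all samples in the box. These sets increase with $\nu$, and $\mathcal F_0$ contains a truncation of $F$.

Start from any $g\in\mathcal F_0$ and $Q\equiv C_0K$. After $\nu$ accepted moves, the candidate moves are:

1. $Q\leftarrow\max(Q,\ \alpha+\sum_kp_k|x_k|)$, for integers $|\alpha|\le R$ and $0\le p_k\le R$.
2. $Q\leftarrow Q+\big(2-(1-\|x\|_\infty)/\delta\big)_+$.
3. $Q\leftarrow(Q-1)_+$.
4. Let $X$ be the spectral part of $H_Q(g)$ with eigenvalues of modulus above a threshold, which may be any number in $[1,2]$. Replace $g$ by a $g'\in\mathcal F_{\nu+1}$ that minimizes $\|H_Q(g')-X\|_*$ up to additive error one.

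Every accepted move must lower $\Phi$ by at least $\tau/2$. The algorithm stops when no candidate lowers it by $\tau$. Initially $\Phi\le CrK$. Hence $\int Q\le CK$ throughout and, if the constant in $\nu_*$ is large, at most $\nu_*-2$ moves are accepted.

Each step takes polynomial time. Indeed, $Q$ is always a maximum of affine functions with polynomially bounded integer coefficients. The range of $H_Q(g)$ lies in the span of the functions $e^{(-Q+i\xi\cdot x)/2}$, $|\xi|\le n_0$. Their Gram matrix consists of integrals of exponentials over polynomially many rational polytopes. Thus $\Phi$ is obtained from an eigenvalue computation, and move 4 is a semidefinite program.

The feasible set of this program has outer radius and inverse inner radius at most $\exp(\operatorname{poly}K)$. The threshold can be kept inverse-polynomially far from the singular values. Polynomially many bits therefore suffice.

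### 3.3. Supporting lemmas

Fix $Q\in\mathcal Q$. For $t\in\operatorname{int}D$, let $\mu_t\propto e^{p(t)\cdot x-Q(x)}$ be the unique probability density of this form on $D$ with barycenter $t$. Let $\Sigma_t$ be its covariance, and put $|x|_t=|\Sigma_t^{-1/2}x|$ and $V_t=\det\Sigma_t^{1/2}$.

An isotropic log-concave density is at most $C$ everywhere, and at least $1/C$ on the ball of radius $1/9$ [14, Theorem 5.14]. Its superlevel set at half this lower bound is convex, contains that ball and has bounded volume, so it is bounded. Log-concavity then gives exponential decay. Thus
$$V_t\mu_t(x)\le Ce^{-|x-t|_t/C}\ \text{ for all }x,\qquad V_t\mu_t(x)\ge1/C\ \text{ if }|x-t|_t\le1/9. \tag{3.5}$$

In coordinates where $\mu_t$ is isotropic, (3.5) shows that a small tilt $e^{z\cdot x}$ changes the covariance by $O(|z|)$. The covariance is the derivative of the barycenter with respect to $z$. By the inverse function theorem, $|t'-t|_t\le1/C$ implies
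$$|\Sigma_t^{1/2}(p(t')-p(t))|\le2|t'-t|_t,\qquad\tfrac12\Sigma_t\preceq\Sigma_{t'}\preceq2\Sigma_t. \tag{3.6}$$

Let $E(t)=\{x:|x-t|_t\le a_0\}$, with $a_0=a_0(d)$ small. Dilates of ellipsoids are taken about their centers. Choose a maximal family of points $t_b$ for which the sets $\frac14E(t_b)$ are disjoint. We call $E_b=E(t_b)$ the *cells* of $Q$, and set $\ell_b(x)=Q(t_b)+p(t_b)\cdot(x-t_b)$.

**Lemma 3.3.** *The cells cover $\operatorname{int}D$, and $3E_b\subset D$. Each $3E_b$ meets at most $C$ of the others, and these have comparable covariances. Moreover,*
$$|Q-\ell_b|\le C\ \text{ on }3E_b,\qquad\int_De^{\ell_b-Q}\le C|E_b|. \tag{3.7}$$

*Proof.* By (3.6), the norms of two intersecting ellipsoids $3E(t)$ and $3E(t')$ agree within a factor two. Maximality then gives the covering, and a volume comparison bounds the number of neighbors. The rest follows from (3.5), since $e^{\ell_b-Q}=\mu_{t_b}/\mu_{t_b}(t_b)$. ∎

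The next lemma says that a small increase of the envelope has little effect on most cells.

**Lemma 3.4.** *For each $\eta>0$ there is $\zeta=\zeta(\eta,d)>0$ with the following property. Let $Q\le Q^*$ belong to $\mathcal Q$, put $\theta=1-e^{Q-Q^*}$, and assume $\int\theta\le\zeta$. For all $t$ outside a set of measure $\eta$, every cell $E_b$ of $Q^*$ that contains $t$ satisfies*
$$|E_b|\ge V_t/C,\qquad\int\theta\,e^{\ell_b-Q}\le\eta^2|E_b|. \tag{3.8}$$
*Here $V_t$ refers to $Q$, and $\ell_b$ to $Q^*$.*

*Proof.* We first show that $\iint\theta(x)\mu_t(x)\,dx\,dt\to0$ as $\zeta\to0$, uniformly in $Q$.

Fix $t$, and use coordinates in which $\mu_t$ is isotropic and $t=0$. For small $\epsilon$, put $G_t=(1-\epsilon)\{\mu_t\ge\epsilon\}$. By (3.5), $G_t$ lies in a ball of radius $C\log(1/\epsilon)$, and its complement has mass $o(1)$ as $\epsilon\to0$. For $x\in G_t$, convexity gives $\mu_t\ge\epsilon$ on the ball of radius $\epsilon/9$ about $x$.

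Now $\mu_x(y)=e^{z\cdot(y-x)}\mu_t(y)/M$, where $z$ minimizes the normalizing factor $M$. In particular $M\le1$. Hence $\mu_x\ge\epsilon$ at $x$ and on half of that ball, which gives $V_x\le C/\epsilon$ and $\Sigma_x\succeq I/C_\epsilon$. In affine invariant form,
$$x\in G_t\quad\Longrightarrow\quad|t-x|_x\le C_\epsilon\ \text{ and }\ \mu_t(x)\le C_\epsilon/V_x .$$
Thus $\int\mu_t(x)1_{G_t}(x)\,dt\le C_\epsilon$ for every $x$. The double integral is at most $C_\epsilon\zeta+o(1)$, which proves the claim.

By Markov's inequality, it remains to prove (3.8) when $\int\theta\mu_t$ is sufficiently small. We use the same coordinates, mark the objects of $Q^*$ with a star, and let $o(1)$ refer to $\int\theta\mu_t\to0$.

After normalization, $(1-\theta)\mu_t$ is a density $\mu^*_{t'}$ with $p^*(t')=p(t)$. By (3.5), $t'=o(1)$ and $\Sigma^*_{t'}=I+o(1)$. Apply (3.6) for $Q^*$ to the pairs $(t',t)$ and $(t_b,t)$. This shows that $\Sigma^*_{t_b}$ is comparable to $I$, which is the first assertion.

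It also shows that $z=p^*(t_b)-p(t)$ has length at most $Ca_0$. As $a_0$ is small, $e^{z\cdot x}\mu_t$ still has a fixed exponentially decaying majorant. This function is proportional to $e^{\ell_b-Q}$, so
$$\int\theta e^{\ell_b-Q}=o(1)\int(1-\theta)e^{\ell_b-Q}=o(1)\int e^{\ell_b-Q^*}=o(1)|E_b|.\qquad∎$$

Fix a cutoff $0\le\phi\le1$ that equals one on the unit ball and is supported in its double. Let $\phi_b$ be its affine transport to $E_b$. For any enumeration of the cells, the functions $\chi_b=\phi_b\prod_{b'<b}(1-\phi_{b'})$ form a partition of unity. For $h\in\mathcal G$, define
$$h_b=h\chi_be^{-\ell_b},\qquad N_b(h)=|E_b|\,\|\hat h_b\|_1 .$$

**Lemma 3.5.** *For $Q\in\mathcal Q$ and $h\in\mathcal G$,*
$$\|H_Q(h\chi_b)\|_*\le CN_b(h),\qquad N_b(h)\le C\|1_{3E_b}H_Q(h)1_{3E_b}\|_*, \tag{3.9}$$
$$\sum_bN_b(h)\le C\|H_Q(h)\|_*,\qquad\|H_Q(\mathcal T^{\pm1}h-h)\|_*\le C\rho^2\|H_Q(h)\|_*. \tag{3.10}$$
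*The Fourier series of $\phi_b$ and of $\chi_be^{-\ell_b}$ satisfy $|a|_{\mathcal G}\le\exp(C|E_b|^{-2})$.*

*Proof.* Write $h\chi_b=\int\hat h_b(\xi)e^{\ell_b+i\xi\cdot}d\xi$. Then (3.4) and (3.7) give the first bound in (3.9).

For the second, transport a fixed smooth bump to a function $\psi\ge0$ that is positive exactly on the interior of $3E_b$. By (3.7), the kernel
$$G(x,x')=\psi(x)\,(he^{-\ell_b})\big(\tfrac{x+x'}2\big)\,\psi(x')$$
has trace norm at most $C\|1_{3E_b}H_Q(h)1_{3E_b}\|_*$. The convolution of two unit vectors of $L^2$ has Fourier $L^1$ norm at most one. By the singular value decomposition, the function
$$\int G(t+x,t-x)\,dx=(he^{-\ell_b})(t)\,(\psi*\psi)(2t)$$
therefore has Fourier $L^1$ norm at most $\|G\|_*$. Multiply it by $|E_b|\chi_b(t)/(\psi*\psi)(2t)$, whose Fourier $L^1$ norm is at most $C$ by affine invariance and Lemma 3.3. This proves (3.9).

For any trace class operator $T$,
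$$\sum_b\|1_{3E_b}T1_{3E_b}\|_*\le C\|T\|_*. \tag{3.11}$$
For rank one this is Cauchy–Schwarz with bounded overlap, and the general case follows by summation. This gives the first bound in (3.10).

Next, substitute $t_k\mapsto\vartheta t_k$ in $h=\sum_b\int\hat h_be^{\ell_b+i\xi\cdot}d\xi$. The resulting integrals in (3.4) are even convex functions of $\vartheta$, so on $[-1,1]$ they are largest at $\vartheta=1$. The substitution therefore multiplies $\|H_Q(h)\|_*$ by at most $C$. Multiplication of $h$ by $e^{i\xi\cdot t}$ preserves this norm. Now (2.1) gives the bound for $\mathcal T$, and a Neumann series gives it for $\mathcal T^{-1}$.

Finally, use coordinates in which $E_b$ is the unit ball, and let $z=\nabla\ell_b$. Since $\ell_b\ge-C$ on $3E_b$, on $2E_b$ we have
$$|\partial^\alpha e^{-\ell_b}|\le C|z|^{|\alpha|}e^{-|z|}\le C|\alpha|!\,.$$
So $\phi_b$ and $\chi_be^{-\ell_b}$ are uniformly Gevrey in these coordinates. All axes of $E_b$ have length at least $|E_b|/C$. In the original coordinates, both Fourier transforms are thus bounded by $C\exp(-(|E_b||\xi|)^{2/3}/C)$. Summing against $e^{\sqrt{|\xi|}}$ completes the proof. ∎

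Let $\beta(x)=x/(1+x)$. For a trace class operator $A\succeq0$ with eigenpairs $(\sigma_i,e_i)$, define its *leverage density* $\lambda_A=\sum\beta(\sigma_i)|e_i|^2$. Thus $\int\theta\lambda_A=\operatorname{tr}(\theta\beta(A))$ for bounded functions $\theta$.

**Lemma 3.6.** *Let $0<w\le1$ be a function and $\theta=1-w^2$. For trace class operators $T=T^*$ and $A\succeq0$,*
$$\mathcal L(wTw)\le\mathcal L(T)-\int\theta\lambda_{|T|},\qquad\int\theta\lambda_{wAw}\le\int\theta\lambda_A .$$
*If $\psi$ is bounded and $w_\epsilon^2=(1+\epsilon\psi)^{-1}$, then $\mathcal L(w_\epsilon Aw_\epsilon)$ has derivative $-\int\psi\lambda_A$ at $\epsilon=0$.*

*Proof.* Put $U=\beta(A)^{1/2}$ and $M=U\theta U$. From $I+A^{1/2}w^2A^{1/2}=(I+A)^{1/2}(I-M)(I+A)^{1/2}$ we obtain
$$\mathcal L(wAw)=\mathcal L(A)+\log\det(I-M),\qquad\beta(wAw)=wU(I-M)^{-1}Uw .$$
The first identity holds for any bounded $w$ and gives the derivative. Horn's inequality for singular values of products, applied to $wTw=(w|T|^{1/2})\operatorname{sgn}(T)(|T|^{1/2}w)$, gives $\mathcal L(wTw)\le\mathcal L(w|T|w)$. Together with $\log\det(I-M)\le-\operatorname{tr}M$, this proves the first inequality.

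Since $U^2\preceq I$, we have $U\theta(1-\theta)U\preceq M-M^2$. The second identity then gives
$$\operatorname{tr}\big(\theta\beta(wAw)\big)=\operatorname{tr}\big((I-M)^{-1}U\theta(1-\theta)U\big)\le\operatorname{tr}M=\int\theta\lambda_A.\qquad∎$$

### 3.4. Proof of Proposition 3.2

Work on the event of Lemma 2.2, with $n_1$ a sufficiently large fixed power of $K$. Let $(g,Q)$ be the final state, with $g\in\mathcal F_\nu$. Put $H=H_Q(g)$ and $\lambda=\lambda_{|H|}$. Constants written $C$ do not depend on $\eta$.

**Step 1: the leverage of $H$ is spread out.** Since $Q\ge0$ is convex and $\int Q\le CK$, both $Q$ and its Lipschitz constant are at most $C_\eta K$ on $(1-\delta/4)D$.

Let $t\in(1-\delta/2)D$. The bound $\mu_t\le C\mu_t(t)$ from (3.5) gives $|p(t)|\le C_\eta K$. So $\log\mu_t$ is $C_\eta K$-Lipschitz near $t$, which bounds $\mu_t(t)$ and gives
$$V_t\ge(C_\eta K)^{-d}. \tag{3.12}$$

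A cell $E_b$ of $Q$ that meets $(1-\delta)D$ has its center in $(1-\delta/2)D$, because it is symmetric and contained in $D$. For large $R/K$, such a cell has $|E_b|\ge\tau$. Round the coefficients of $\ell_b$, add a constant, and take the maximum over coordinate reflections. By (3.7), this gives a move $Q\to Q'$ of type 1 with
$$Q'-Q\ge1\ \text{ on }E_b,\qquad\int(Q'-Q)\le C\int e^{\ell_b-Q}\le C|E_b| .$$
This move was rejected, so Lemma 3.6 gives $\int_{E_b}\lambda\le Cr|E_b|$. In the same way, move 2 gives $\int_{D\setminus(1-\delta)D}\lambda\le C\delta r$.

Let $\mathcal C$ be the convex cone consisting of zero and the log-convex functions on $\operatorname{int}D$ that are even in each variable. Take $\Omega\in\mathcal C$ and $\theta=\beta(\Omega e^{-Q})$. The function $\Omega e^{-\ell_b}$ is convex, so (3.7) gives
$$\theta(x)\le C\big(\theta(x+z)+\theta(x-z)\big),\qquad x\in E_b,\ z\in E_b-t_b .$$
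Hence $|E_b|\sup_{E_b}\theta\le C\int_{2E_b}\theta$. Summing over the cells gives $\int\theta\lambda\le Cr(\int\theta+\delta)$.

Now put $A=|H|+|H_Q(F)|$. The function $\beta$ is operator monotone and $\operatorname{tr}\beta$ is subadditive. Thus $\lambda\le\lambda_A$ and $\int(\lambda_A-\lambda)\le Cs\le C\delta r$. We conclude that, for a constant $C_1=C_1(d,\kappa)$,
$$\int\theta\lambda_A\le C_1r\Big(\int\theta+\delta\Big)\qquad\text{for all }\theta=\beta(\Omega e^{-Q}),\ \Omega\in\mathcal C. \tag{3.13}$$
The choice $\Omega=e^Q$ gives $\int\lambda_A\le Cr$.

**Step 2: an envelope adapted to the error.** The unknown $F$ may concentrate where the algorithm cannot detect it. We handle this with a second envelope, used only in the proof. For $\Omega\in\mathcal C$, put
$$Q^*=\log(e^Q+\Omega)\in\mathcal Q,\qquad w=e^{(Q-Q^*)/2},\qquad\theta=1-w^2=\beta(\Omega e^{-Q}).$$
Choose $\Omega$ to minimize $\mathcal L(wAw)+2C_1r\int Q^*$. A minimizer exists: along a minimizing sequence $\int Q^*$ is bounded, so the convex functions $\Omega$ are locally bounded and a subsequence converges pointwise. Dominated convergence and Fatou's lemma then apply.

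Let $A^*=wAw$ and $\lambda^*=\lambda_{A^*}$; here the star is a label, not an adjoint. Varying $\Omega$ to $(1+\epsilon)\Omega$ and using Lemma 3.6, we get
$$2C_1r\int\theta=\int\theta\lambda^*\le\int\theta\lambda_A .$$
With (3.13), this yields
$$\int\theta\le\delta,\qquad\int\theta\lambda\le C\delta r. \tag{3.14}$$

From now on, cells are those of $Q^*$. Add to $\Omega$ a small positive multiple of the sum of the coordinate reflections of $e^{\ell_b}$. The first-order condition and (3.7) give
$$\int e^{\ell_b-Q^*}\lambda^*\le Cr|E_b|,\qquad\text{and hence}\qquad\int_{3E_b}\lambda^*\le Cr|E_b|. \tag{3.15}$$
In particular, $\int\lambda^*\le Cr$.

**Step 3: a null space estimate.** Let $u=\mathcal T(g-F)$ and $Z=H_{Q^*}(g-F)$. Then $|u(t^{(i)})|\le3\sqrt s$ and $\pm Z\preceq A^*$. For every cell,
$$|E_b|\,\|u_b\|_{L^2}\le C_\rho\big(\sqrt s\,|E_b|+S^{-1/2}N_b(u)\big). \tag{3.16}$$
If $|E_b|<1/S$, this follows from $\|u_b\|_\infty\le\|\hat u_b\|_1$. Otherwise it is Lemma 2.2, which applies by the last assertion of Lemma 3.5 and the bound $e^{-\ell_b}\le C$ on $2E_b$.

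Let $P$ be the spectral projection of $A^*$ onto $(1/10,\infty)$, so that $P\preceq11\beta(A^*)$. With $\psi_b=e^{(\ell_b-Q^*)/2}$, the kernel of $H_{Q^*}(u\chi_b)$ is $\psi_b(x)u_b(\frac{x+x'}2)\psi_b(x')$. Factor $PH_{Q^*}(u\chi_b)$ into two Hilbert–Schmidt operators. By (3.15) and (3.7),
$$\|PH_{Q^*}(u\chi_b)\|_*\le C\|P\psi_b\|_{\rm HS}\,\|u_b\|_{L^2}\|\psi_b\|_{L^2}\le C\sqrt r\,|E_b|\,\|u_b\|_{L^2}.$$
Sum over $b$, using (3.16) and (3.10). For large $r/s$ and $S/r$, we get
$$\|PZ\|_*\le\eta\|Z\|_*+C_\rho\big(\sqrt{rs}+\sqrt{r/S}\,\|Z\|_*\big)\le\eta r+2\eta\|Z\|_* .$$

Let $Z_1=(I-P)Z(I-P)$. Then $\|Z_1\|\le1/10$ and $\pm Z_1\preceq2\beta(A^*)$, so $\|Z_1\|_*\le Cr$. Also $\|Z-Z_1\|_*\le2\|PZ\|_*$. Since $\eta$ is small, we can absorb the term $\|Z\|_*$ and obtain
$$\|Z\|_*\le Cr,\qquad\|Z-Z_1\|_*+\|H_{Q^*}(u)-Z_1\|_*\le C\eta r. \tag{3.17}$$

**Step 4: the spectral tail of $H$ is close to $Z_1$.** Write $H=X+Y$, with $X$ as in move 4. We claim that
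$$\operatorname{rank}X\le C\eta r,\qquad\|Y-Z_1\|_*\le C\eta r. \tag{3.18}$$

Call an operator *negligible* if it is the sum of one of rank at most $C\eta r$ and one of trace norm at most $C\eta r$. A negligible operator has at most $C\eta r$ singular values above $1/2$. If its norm is at most $3$, then its trace norm is at most $C\eta r$. By (3.17), the operator $wHw-Z_1=Z-Z_1+H_{Q^*}(F)$ is negligible.

Let $V$ be the range of $X$, and $P_V$ the projection onto it. We have $P_V\preceq2\beta(|H|)$ and $(1-w)^2\le\theta$, so (3.14) gives $\|(1-w)P_V\|_{\rm HS}^2\le C\delta r$. Hence $\|(1-w)v\|\le\|v\|/10$ on a subspace $V_0\subset V$ of codimension at most $C\delta r$.

The subspace $\{v\in V_0:Xwv\in V_0\}$ also has codimension at most $C\delta r$ in $V$. Its unit vectors satisfy
$$\|wXwv\|\ge0.81,\qquad\|wYwv\|\le\|Y(w-1)v\|\le0.2 .$$
On this subspace, therefore, $\|(wHw-Z_1)v\|>\frac12\|v\|$ for $v\ne0$. Its dimension is thus at most $C\eta r$, which proves the rank bound.

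Since $|Y|\preceq3\beta(|H|)$,
$$\|Y-wYw\|_*\le2\big\|(1-w)|Y|^{1/2}\big\|_{\rm HS}\big\||Y|^{1/2}\big\|_{\rm HS}\le C\sqrt\delta\,r .$$
It follows that $Y-Z_1=(Y-wYw)+(wHw-Z_1)-wXw$ is negligible. Its norm is at most $3$, so (3.18) holds.

**Step 5: a competitor for move 4.** By (3.14), Lemma 3.4 applies. Call a cell *good* if it contains a point of $(1-\delta)D$ outside the exceptional set of that lemma, and *bad* otherwise.

By bounded overlap, the bad cells have total volume at most $C\eta$. Then (3.9), (3.11), (3.15) and (3.17) give, for any enumeration,
$$\sum_{b\text{ bad}}N_b(u)\le C\|H_{Q^*}(u)-Z_1\|_*+C\sum_{b\text{ bad}}\int_{3E_b}\lambda^*\le C\eta r. \tag{3.19}$$

By (3.8) and (3.12), good cells have volume at least $R^{-d}$, so there are at most $CR^d$ of them. Enumerate them first, and put
$$\chi=\sum_{b\text{ good}}\chi_b=1-\prod_{b\text{ good}}(1-\phi_b).$$
Then $0\le\chi\le1$, and $\|\chi\|_{\mathcal G}\le\exp(CR^{3d})$ by Lemma 3.5.

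For a good cell, let $\psi=e^{(\ell_b-Q)/2}$. By (3.7) and (3.8), $\|(1-w)\psi\|_2^2\le\eta^2|E_b|$ and $\|\psi\|_2^2\le C|E_b|$. Expanding into the rank-one operators (3.4) gives
$$\|H_Q(u\chi_b)-H_{Q^*}(u\chi_b)\|_*\le2\|\hat u_b\|_1\|\psi\|_2\|(1-w)\psi\|_2\le C\eta N_b(u).$$
Sum this over the good cells and use (3.19) for the bad ones. We get $\|H_Q(\chi u)-H_{Q^*}(u)\|_*\le C\eta r$.

Define $g^\circ=g-\mathcal T^{-1}(\chi u)$. Then (3.10), (3.17) and (3.18) yield
$$\|H_Q(g^\circ)-X\|_*=\|Y-H_Q(\mathcal T^{-1}(\chi u))\|_*\le C\eta r .$$
Since $\mathcal Tg^\circ=(1-\chi)\mathcal Tg+\chi\mathcal TF$, the function $g^\circ$ satisfies the data constraints of $\mathcal F_\nu$. The choice of $\Gamma$ gives $\|g^\circ\|_{\mathcal G}<\frac12e^{C_0K}\Gamma^{\nu+1}$. Its truncation to $|\xi|\le n_0$ therefore lies in $\mathcal F_{\nu+1}$, and truncation changes $H_Q(g^\circ)$ by at most $C$ in trace norm.

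Consequently, the candidate $g'$ of move 4 satisfies $\|H_Q(g')-X\|_*\le C\eta r$. As $\mathcal L$ is 1-Lipschitz in the trace norm, $\mathcal L(H_Q(g'))\le\mathcal L(X)+C\eta r$. But $\mathcal L(H)=\mathcal L(X)+\mathcal L(Y)$, and the move was rejected. Thus $\mathcal L(Y)\le C\eta r$, and
$$\int\lambda\le\operatorname{rank}X+\mathcal L(Y)\le C\eta r .$$

**Step 6: conclusion.** Move 3 multiplies each singular value of $H$ by at most $e$, so it raises $\mathcal L(H)$ by at most $(e-1)\int\lambda$. It was also rejected, and therefore $\int\min(Q,1)\le C\eta$.

With (3.14), this shows that $Q^*\le2$ outside a set of measure $C\eta$. Fix $\eta$ so that this measure is less than one. Then $Q^*\le2$ at some point with all $|x_k|>1/2$. By symmetry and convexity, $Q^*\le2$ on $D/2$.

Let $\phi_0$ be a cutoff equal to one on $D/4$ and supported in $D/3$. The proof of (3.9), with $D/2$ in place of $3E_b$ and $\ell_b=0$, gives $\|\widehat{u\phi_0}\|_1\le C\|H_{Q^*}(u)\|_*\le Cr$. By Lemma 2.2,
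$$\|u\|_{L^2(D/4)}\le C_\rho\big(\sqrt s+r/\sqrt S\big)\le C_\eta\sqrt s .$$
Since $\mathcal T^{-1}$ is bounded on $L^2(D/4)$, the proposition follows. ∎

### 3.5. Proof of Theorem 3.1

**Step 1: extracting coefficients.** Suppose that $\sigma_s(\mathbf c)_1\le\sqrt s\,\varepsilon$ and $\|g-F\|_{L^2(D/4)}\le C\varepsilon$. We compute $\mathbf c$ within $n^{Cs}\varepsilon$ by a variant of Prony's method. At the cost of a factor $C\sqrt s$ in $\varepsilon$, we may assume that $\mathbf c$ is $s$-sparse.

Let $\mathcal S_k$ be translation by $a=1/(64sn)$ in $t_k$, and let $z_j=e^{ia\omega_j}$. Since $s\le n^d$, the numbers $z_j^{\pm1}$, $0\le j<n$, are $n^{-C}$-separated. Suppose an exponential sum $G$ uses at most $4s$ of the frequencies $\pm\omega_j$ in each variable. Lagrange interpolation polynomials in the $\mathcal S_k$ isolate each of its terms, so
$$\text{every coefficient of }G\text{ has modulus at most }n^{Cs}\|G\|_{L^2(D/8)}. \tag{3.20}$$

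Consider polynomials $P$ of degree at most $2s$ whose coefficient vectors have unit $\ell_2$ norm. By an eigenvector computation, find one, $P_k$, that minimizes $\|P(\mathcal S_k)g\|_{L^2(D/8)}$ up to $\varepsilon$. Some admissible $P$ annihilates $F$, so $\|P_k(\mathcal S_k)F\|_{L^2(D/8)}\le C\sqrt s\,\varepsilon$. By (3.20),
$$|c_j|\,|P_k(z_{j_k})|\le n^{Cs}\varepsilon .$$

Each root of $P_k$ is closer than half the separation to at most one $z_j$, and the Mahler measure of $P_k$ is at least $4^{-s}$. Thus $|P_k(z_j)|\ge n^{-Cs}$ outside a computable set $\Lambda_k$ of at most $2s$ indices. All coefficients outside $\Lambda=\prod_k\Lambda_k$ are therefore at most $n^{Cs}\varepsilon$.

The least squares fit of $g$ on $D/8$ by the $F_j$, $j\in\Lambda\cap\mathcal J$, has residual at most $n^{Cs}\varepsilon$. A second use of (3.20) shows that its coefficients are within $n^{Cs}\varepsilon$ of $\mathbf c$ in $\ell_1$.

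**Step 2: iteration on the same samples.** Cover $[-\kappa,\kappa]^d$ by the images of $D/4$ for at most $C$ boxes. Take $K=n+\lceil C's\log n\rceil$, with $C'$ large. By (3.1), Proposition 3.2 holds with sparsity $2s$ on all these boxes, with probability at least $1-\gamma$.

Start with $\mathbf c^0=0$ and $B_0=B$. Suppose $\mathbf c^l$ is $s$-sparse and $\|\mathbf c-\mathbf c^l\|_1\le B_l$. Put
$$\varepsilon_l=\max\big(\varepsilon,\ \sqrt{2s}\,e^{-K}B_l\big).$$
Since $\sigma_{2s}(\mathbf c-\mathbf c^l)_1\le\sigma_s(\mathbf c)_1$, the residual problem multiplied by $\sqrt{2s}/\varepsilon_l$ satisfies (3.3) with $2s$ in place of $s$. Proposition 3.2 and Lemma 2.1 give an approximation of $f$, within $C\varepsilon_l$ in $L^2$, on each set of the cover.

Step 1 gives an approximation of $\mathbf c$. Let $\mathbf c^{l+1}$ retain its $s$ largest entries. Then $\|\mathbf c-\mathbf c^{l+1}\|_1\le B_{l+1}:=n^{Cs}\varepsilon_l$, with $C$ independent of $C'$. For large $C'$, we have $B_{l+1}\le B_l/2$ as long as $\varepsilon_l>\varepsilon$.

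After $O(\log(2B/\varepsilon))$ rounds, $\varepsilon_l=\varepsilon$. Let $\mathbf c^\#$ minimize, up to $\varepsilon$, the sum of the $L^2$ distances from $f^\#$ to the last local approximations, subject to $\|\mathbf c^\#-\mathbf c^{l+1}\|_1\le B_{l+1}$. The true vector is feasible for this convex program and has objective value at most $C\varepsilon$. Both bounds in (3.2) follow. ∎

## 4. Limits of $\ell_1$ minimization and of stability

The next result shows that the exponent in (1.2) is sharp for (1.1). It also shows that, when $m$ has the order (1.3), the factor $n^{Cs}$ in (3.2) is optimal up to logarithms in the exponent. Part (ii) adapts an argument of [2].

**Proposition 4.1.** *Let $\mathcal J\supset\{0,\dots,n-1\}\times\{0\}^{d-1}$. With probability at least $1-\gamma$, the following hold.*

*(i) If $m\le\gamma\min(s^2,n)/C$, then some $s$-sparse vector is not a solution of (1.1) for its own data.*

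*(ii) If $2\le s\le\min(m,n)$, then some $s$-sparse $\mathbf c$ has $\max_i|f(y_i)|\le1$ and $\|\mathbf c\|_1\ge2^{\lfloor\gamma s^2/(20m)\rfloor}/\sqrt{2s}$.*

In (ii), both $\mathbf c$ and $-\mathbf c$ are consistent with zero data at noise level one. Every decoder therefore errs by at least $\|\mathbf c\|_1$ on one of them.

*Proof.* We use polynomials in the first coordinate $y$, and put $v=(1-y)/2$. Let $v_1\le\dots\le v_m$ be the sampled values of $v$. By Daniels' theorem [10], $v_i\ge\gamma i/m$ for all $i$ with probability $1-\gamma$.

(i) Let $M=\lceil2\pi m/\gamma\rceil$ and
$$h(v)=(1-v)^M\prod_i(1-v^2/v_i^2).$$
This polynomial has degree less than $n$, vanishes at all samples, and has $h(0)=1$. By Euler's product for $\sinh$, we have $\prod_i(1+|z|^2/v_i^2)\le e^{M|z|/2}$. Hence $|h(z)|\le Ce^{-Mv/2}$ whenever $|z-v|\le1/M$ and $0\le v\le1$.

Cauchy's estimates give $\|(v(1-v)h')'\|_{L^2}^2\le CM$. By Legendre's equation, the coefficients of $h$ satisfy $\sum j^4h_j^2\le CM$. Therefore
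$$\sum_{j\ge k}\sqrt{2j+1}\,|h_j|\le\frac{C\sqrt M}k,\qquad\sum_{j\ge s}|h_j|\le\frac{C\sqrt M}{s^{3/2}} .$$
Since $\sum\sqrt{2j+1}\,h_j=1$, the first bound with $k=\lceil2C\sqrt M\rceil$ gives $\sum_{j<k}|h_j|\ge M^{-1/4}/C$. For $s\ge C\sqrt M$, the second bound then gives $\sum_{j<s}|h_j|>\sum_{j\ge s}|h_j|$. The vectors $(h_j)_{j<s}$ and $-(h_j)_{j\ge s}$ produce the same data, and the latter has smaller $\ell_1$ norm.

(ii) The zeros $z_1<z_2<\cdots$ of the Chebyshev polynomial $T_{s-1}(1-2v)$ satisfy $z_i\le10i^2/s^2$. Thus $v_i\ge2z_i$ for $i\le k:=\lfloor\gamma s^2/(20m)\rfloor$. Take
$$f=T_{s-1}(1-2v)\prod_{i\le k}\frac{v-v_i}{v-z_i}.$$
This polynomial has degree $s-1$, vanishes at the first $k$ samples, and is bounded by one at the others. At $v=0$, its modulus is at least $2^k$ and at most $\sqrt{2s}\,\|\mathbf c\|_1$. ∎

## 5. Concluding remarks

In fixed dimension, uniform samples permit efficient exact recovery of sparse Legendre expansions at a nearly linear rate, together with stable approximation in the interior. The quadratic rate remains necessary for $\ell_1$ minimization and, up to logarithms, for stability on the whole cube. The sampling law was used only in Lemma 2.2, so Theorem 3.1 also holds for any density that is bounded below on compact subsets of the open cube, with constants depending on that density.

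Three limitations remain. Our condition involves $\log n$, whereas (1.2) does not depend on the degree. Noise is measured in the maximum norm. Finally, the running time has a large exponent that grows with $d$, so a practical decoder with the same guarantee is still to be found.
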